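\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newcommand{\PP}{\mathbf{P}^{\ast}}
\newcommand{\FF}{\mathbf{F}^{\ast}}

\title{How Much Independence Must\\ Fuzzy Group Identification Give Up?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ agents assigns to every agent a degree of membership in a group. We study aggregators that satisfy Fuzzy Consensus when every opinion, and also the outcome, must give degree $1$ to somebody and degree $0$ to somebody. We weaken Independence: the degree of an agent may depend on the opinions about her and about $k$ others. In the crisp model $k=1$ already allows an anonymous aggregator. In the fuzzy model $k$ must grow linearly with $n$.

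If $n\geq 4k+3$, then for any fixed non-extreme opinions about the agents consulted, one agent imposes her extreme opinions on all but at most $2k$ agents. This fails for $n\leq 4k+2$. For $n\geq 6$ anonymity requires $k>0.283n-1$, and $k=\lfloor (n+1)/3\rfloor$ suffices. For even $n$ we characterize the patterns of dependence that allow a strongly anonymous aggregator, one that uses only the tally of degrees received by each agent. The least $k$ allowing such an aggregator equals $\lfloor n/3\rfloor$ for all even $n$ if and only if the triangle case of the Caccetta--H\"aggkvist conjecture holds.
\end{abstract}

\section{Introduction}

Suppose that the members of a department have to say who among them is a senior researcher. Each of them grades everybody, and the grades received by a person make up her file. It is convenient to decide each case by reading only the corresponding file. But the department may also want to name at least one clear example of seniority and one clear counterexample, and then the decisions have to be coordinated. How many other files must be opened to decide one case?

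Kasher and Rubinstein (1997), henceforth K-R, showed for yes-or-no opinions and at least three agents that opening no other file, while respecting consensus, leads to a dictator. Alcantud and de Andr\'es Calle (2017) found ways around this result by admitting degrees of membership. Fioravanti and Tohm\'e (2019), henceforth F-T, pointed out that much depends on how the requirement ``somebody is a $J$ and somebody is not'' is read in terms of degrees. Under their weakest reading there are non-dictatorial aggregators. Under the strongest one, in which somebody gets degree $1$ and somebody gets degree $0$, they obtain a dictator again (their Theorem 3, part 3).

In this paper we determine how far Independence can be weakened in that last result. We keep its domain, its range and Fuzzy Consensus, and let the decision on each agent consult a fixed set of at most $k$ other files. In the model of K-R one extra file is enough to treat all opinions alike (Example \ref{crisp}). With degrees of membership the answer is very different:
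\begin{itemize}
\item A conditional dictator exists whenever $n\geq 4k+3$. Once the consulted files are fixed at non-extreme values, her extreme opinions prevail on all but at most $2k$ agents. For every $n\leq 4k+2$ we construct an aggregator with no such dictator over anybody (Theorem \ref{dict}).
\item For even $n$, a strongly anonymous aggregator exists exactly when the agents can be split into two classes in which the relation ``does not consult'' has no cycle of length two or three (Theorem \ref{char}). The least possible $k$ then exceeds $0.3267n-1$ and is at most $\lfloor n/3\rfloor$. That the upper bound is always exact is equivalent to the triangle case of the conjecture of Caccetta and H\"aggkvist (1978) (Corollary \ref{CH}).
\item Ordinary anonymity requires $k>0.283n-1$ for every $n\geq 6$, even or odd (Theorem \ref{anon}).
\end{itemize}
So degrees of membership, usually introduced to escape from the impossibility, can make it much harder to escape.

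The later literature has extended the result of K-R in several directions. Maniquet and Mongin (2016) allow more categories, Cailloux et al.\ (2024) weaken unanimity, Filmus (2026) allows the range condition to fail with small probability, and Fioravanti et al.\ (2026) allow multiple memberships. For fuzzy classifications, Alcantud et al.\ (2019) obtain a dictator, while Fioravanti (2024), with a different range condition, obtains weighted means. All these results assume Independence, that is, $k=0$.

The idea of letting a decision depend on a prescribed set of other issues is not new. Campbell and Kelly (2000) study it for preferences, and Mintz-Woo (2010) and Dietrich (2015) for binary judgments. Our axiom is Dietrich's relevance-based independence, applied to degrees. We know of no earlier bounds on the size of the relevant sets in fuzzy group identification. Our constructions solve a coordination problem akin to weak symmetry breaking in distributed computing (Gafni et al., 2006). The Caccetta--H\"aggkvist conjecture has also appeared recently in a different problem of social choice.\footnote{See \emph{The percentile distortion of asymmetric maximal lotteries and the surprising equivalence to the Caccetta--H\"aggkvist conjecture}, arXiv:2612.20914.}

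Section 2 gives the model and the axioms. Section 3 finds the point at which the dictator disappears, and Section 4 studies anonymous aggregators. Section 5 concludes.

\section{Model and axioms}

Let $N=\{1,\ldots,n\}$, with $n\geq 2$. A profile $P$ lists the opinions $p_h:N\rightarrow[0,1]$ of the agents $h\in N$, where $p_h(i)$ is the degree to which $h$ regards $i$ as a $J$. The \emph{file} of $i$ is $P^i=(p_1(i),\ldots,p_n(i))$. The degrees $0$ and $1$ are called \emph{extreme}.

Following F-T, $\FF$ is the set of functions $N\rightarrow[0,1]$ that take both extreme values, and $\PP$ is the set of profiles with every opinion in $\FF$. In this paper a \emph{Fuzzy Collective Identity Function} (FCIF) is always a map $\PP\rightarrow\FF$, written $P\mapsto f_J^P$, and the axioms refer to profiles in $\PP$. The first two are those of F-T.
\begin{itemize}
\item \textbf{Fuzzy Consensus} (FC): $\min_h p_h(i)\leq f_J^P(i)\leq\max_h p_h(i)$ for all $P$ and $i$.
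\item \textbf{Fuzzy Monotonicity} (FMON): if $P'$ arises from $P$ by raising one entry of the file of $i$, then $f_J^{P'}(i)\geq f_J^P(i)$.
\end{itemize}
None of our lower bounds uses FMON, while the FCIFs that give our upper bounds satisfy it.

A \emph{consultation structure} $C$ assigns to each agent $i$ a set $C(i)\subseteq N$ containing $i$. We say that $i$ \emph{consults} $j$ if $j\in C(i)\setminus\{i\}$. We say that $i$ \emph{ignores} $j$, and write $i\rightarrow j$, if $j\notin C(i)$.
\begin{itemize}
\item \textbf{$C$-Independence} ($C$-I): if $P$ and $P'$ have the same file for every member of $C(i)$, then $f_J^P(i)=f_J^{P'}(i)$.
\item \textbf{$k$-Independence} (I$_k$): $C$-I holds for some $C$ in which everybody consults at most $k$ agents.
\end{itemize}
Thus I$_0$ is the Independence axiom (I) of F-T.

Equal treatment of opinions can mean that complete opinions are unsigned, or that each grade is placed unsigned in the corresponding file.
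\begin{itemize}
\item \textbf{Anonymity} (A): the outcome is unchanged when the opinions $p_1,\ldots,p_n$ are permuted.
\item \textbf{Strong Anonymity} (SA): if every file of $P'$ is a rearrangement of the same file of $P$, then $f_J^{P'}=f_J^P$.
\end{itemize}
SA implies A, and under I$_0$ they coincide. The next example shows how little consultation is needed without intermediate degrees.

\begin{exa}\label{crisp}
Restrict attention to the profiles in $\PP$ with entries in $\{0,1\}$, and let $i$ consult only $i+1$ (modulo $n$). An agent with a unanimous file gets the unanimous value. Any other agent $i$ gets $1-c$ if the file of $i+1$ is unanimously $c$. If neither file is unanimous, she gets $1$ if $i=1$ and $0$ otherwise.

This rule satisfies FC and SA, and its outcome takes both values. Indeed, if all files are unanimous the outcome is the common opinion. If none is, only agent $1$ gets $1$. Otherwise some non-unanimous file is followed by a unanimous one, and these two agents get different values.
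\end{exa}

Dictatorship has to be defined with some care, even for $k=0$.

\begin{exa}
Fix $d\in N$. Let $f_J^P(i)=p_d(i)$ when $p_d(i)$ is extreme, and let $f_J^P(i)$ be the average of $P^i$ otherwise. This FCIF satisfies FC and I$_0$ without always copying the opinion of $d$. So, under these two axioms, the dictator in part 3 of Theorem 3 of F-T has to be understood as imposing her extreme opinions.
\end{exa}

A \emph{background} is a list of files $B=(B^1,\ldots,B^n)$ with all entries in $(0,1)$. Given $C$, agent $d$ \emph{dictates over $i$ at $B$} if $C(i)\neq N$ and
$$p_d(i)\in\{0,1\}\quad\Longrightarrow\quad f_J^P(i)=p_d(i)$$
for every $P\in\PP$ such that $P^j=B^j$ for all $j$ consulted by $i$. For $k=0$ the background plays no role.

We identify a set $X\subseteq N$ with the file that has $1$ in the positions of $X$ and $0$ elsewhere, and write $X^c=N\setminus X$. Given $B$, we denote by $[i:X,\,j:Y,\ldots]$ the profile with the listed files and with the files of $B$ for everybody else. It belongs to $\PP$ exactly when the listed sets have union $N$ and empty intersection. In that case FC gives non-extreme degrees to the unlisted agents, so that
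\begin{equation}\label{both}
\text{some listed agent gets $1$ and some listed agent gets $0$.}
\end{equation}

If $C(i)\neq N$, let $g_i(X)$ be the degree of $i$ when her file is $X$ and the files that she consults are those of $B$. Under $C$-I this is well defined, since $[i:X,\,j:X^c]$ is such a profile whenever $i\rightarrow j$. In particular, at most one agent dictates over $i$ at $B$. If A holds and all entries of $B$ equal $1/2$, then $g_i(X)$ depends only on $|X|$, and nobody dictates over $i$ at $B$.

\section{Dictatorship}

\begin{teo}\label{dict}
Let $k\geq 0$.
\begin{enumerate}
\item Suppose that $n\geq 4k+3$ and that in $C$ everybody consults at most $k$ agents. There is a set $T$ of at least $n-2k$ agents such that, for every FCIF satisfying FC and $C$-I and every background $B$, a single agent dictates over all the members of $T$ at $B$. If nobody is consulted by more than $n/2$ agents, this dictator does not depend on $B$.
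\item Suppose that $n\leq 4k+2$. There are a structure $C$ in which everybody consults at most $k$ agents, and an FCIF satisfying FC, FMON and $C$-I, such that nobody dictates over anybody at any background.
\end{enumerate}
\end{teo}

Let $H$ be the graph on $N$ in which two agents are adjacent if each ignores the other. Part (b) of the next lemma is the three-object case of the impossibility of K-R, spread along the edges of $H$. We prove it by the usual ultrafilter argument.

\begin{lem}\label{tri}
Fix a background and an FCIF satisfying FC and $C$-I.
\begin{itemize}
\item[(a)] If $i$ and $j$ are adjacent in $H$, then $\{g_i(X),g_j(X^c)\}=\{0,1\}$ for every $X\subseteq N$.
\item[(b)] If a connected component $T$ of $H$ contains a triangle, there is $d\in N$ such that, for all $i\in T$, $g_i(X)=1$ when $d\in X$ and $g_i(X)=0$ otherwise.
\end{itemize}
\end{lem}

\begin{proof}
For (a), apply (\ref{both}) to $[i:X,\,j:X^c]$.

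For (b), let $i,j,l$ form a triangle. By (a), $g_i(X)=1-g_l(X^c)=g_j(X)$. By symmetry the three agents have the same function $g$, and $g(X^c)=1-g(X)$. Applying (a) along paths, every member of $T$ has this function.

Call $X$ winning if $g(X)=1$. By FC, $N$ is winning and $\emptyset$ is not. If $X$ and $Y$ are winning, (\ref{both}) applied to $[i:X,\,j:Y,\,l:(X\cap Y)^c]$ shows that $X\cap Y$ is winning. So the intersection of all the winning sets is winning, and contains some $d$. A set without $d$ is not winning. A set with $d$ is winning because its complement is not.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dict}, part 1]
At most $kn$ pairs are non-adjacent in $H$, and $kn<n(n-2)/4$. Let $T$ be a largest component of $H$ and $t=|T|$. If $t\leq n/2$, each agent is non-adjacent to at least $n/2$ others, which gives at least $n^2/4$ non-adjacent pairs. Hence $t>n/2$. From $t(n-t)\leq kn$ we get $n-t\leq 2k$.

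A triangle-free graph on $t$ vertices has at most $t^2/4$ edges (Mantel, 1907). If $T$ had no triangle, the number of non-adjacent pairs would thus be at least
$$t(n-t)+\binom{t}{2}-\frac{t^2}{4}=tn-\frac{3t^2}{4}-\frac{t}{2}.$$
This is concave in $t$. Its values at $t=n/2$ and $t=n$ are $5n^2/16-n/4$ and $n(n-2)/4$, both larger than $kn$. So $T$ contains a triangle. Fix $B$ and take $d$ from Lemma \ref{tri}.

Let $i\in T$, and let $P\in\PP$ agree with $B$ on the files consulted by $i$. Choose a neighbor $j$ of $i$ in $H$. Since $n>2k+2$, some agent $l$ is ignored by both. If $p_d(i)=1$, consider the profile with file $P^i$ for $i$, $N\setminus\{d\}$ for $j$, $\emptyset$ for $l$, and the files of $B$ elsewhere. It belongs to $\PP$. Agent $j$ gets $g_j(N\setminus\{d\})=0$, agent $l$ gets $0$, and the agents other than $i,j,l$ get non-extreme degrees. Therefore $i$ gets $1$, and $f_J^P(i)=1$ by $C$-I. If $p_d(i)=0$, the files $\{d\}$ for $j$ and $N$ for $l$ give $f_J^P(i)=0$ in the same way.

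Finally, suppose that nobody is consulted by more than $n/2$ agents, and change a single file $B^u$. Some $i\in T$ does not consult $u$, so the unique agent who dictates over $i$ stays the same. Any two backgrounds are joined by a sequence of such changes.
\end{proof}

Our constructions follow a common scheme. Let $M$ be either $\{1,2\}$ or $N$. Looking only at the entries $p_h(i)$ with $h\in M$, call $i$ \emph{high} if there is a $1$ and no $0$, \emph{low} if there is a $0$ and no $1$, \emph{contested} if there are both, and \emph{mild} if there is neither. When $M=\{1,2\}$, a contested agent has \emph{type} $1$ or $2$, according to who gives her the $1$.

A \emph{two-class rule} splits $N$ into classes $N_0$ and $N_1$. High agents get $1$, low agents get $0$, and a mild agent $i$ gets the average of $p_h(i)$ over $h\in M$. A contested agent $i\in N_c$ either \emph{keeps} the value $c$, or \emph{yields} and gets $1-c$. This choice depends only on which members of $C(i)$ are contested and, if types are used, on their types.

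\begin{lem}\label{scheme}
A two-class rule is an FCIF satisfying FC, FMON and $C$-I provided that the set $S$ of contested members of each class always satisfies:
\begin{itemize}
\item[(K)] if $S\neq\emptyset$, some member of $S$ keeps;
\item[(Y)] if $|S|\geq 2$ and, when $M=\{1,2\}$, both types occur in $S$, then some member of $S$ yields.
\end{itemize}
\end{lem}

\begin{proof}
FC and $C$-I are immediate. For FMON, raise $p_h(i)$, where we may assume $h\in M$. There is nothing to prove if $i$ was low or ends up high. Otherwise she either stays mild, and her average rises, or stays contested. The latter cannot happen if $M=\{1,2\}$, and in the other case it leaves her degree unchanged.

It remains to check the range. If there are both a high and a low agent, we are done. Suppose that nobody is high; the case in which nobody is low is symmetric. Then every $h\in M$ gives a $1$ to a contested agent. No contested agent receives a $1$ from all of $M$. So there are at least two contested agents, and both types occur if $M=\{1,2\}$. If both classes have contested members, (K) produces a $0$ and a $1$. If only one does, (K) and (Y) produce them.
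\end{proof}

\begin{proof}[Proof of Theorem \ref{dict}, part 2]
Take $M=\{1,2\}$ and two nonempty classes of at most $2k+1$ agents. Seat each class at its own round table with $2k+1$ seats, some possibly empty. Each agent consults the occupants of the next $k$ seats clockwise. Of any two agents at a table, exactly one consults the other. Contested agents act as follows.
\begin{itemize}
\item An agent of type $1$ yields exactly when she consults some contested agent and all the contested agents that she consults have type $2$.
\item An agent of type $2$ yields exactly when she consults some contested agent and the nearest of them has type $1$.
\end{itemize}
Let $S$ be the set of contested agents at a table. If $|S|=1$, its member keeps, so let $|S|\geq 2$. The \emph{successor} of $i\in S$ is the next member of $S$ clockwise. At most one member of $S$ consults nobody in $S$, and all the others consult their successors.

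We check (K). If $S$ has two agents of type $1$, one consults the other and keeps. If it has at most one of type $1$ and at least two of type $2$, one of the latter has a successor of type $2$ and keeps. If it has exactly one agent of each type, one of them ignores the other and keeps.

We check (Y). If both types occur, some agent of type $2$ has a successor of type $1$. If any such agent consults her successor, she yields. Otherwise there is only one such agent $i$, and the $k$ seats after hers hold no member of $S$. Read clockwise from her successor, $S$ is then a block of type $1$, ending in some $j$, followed by a block of type $2$, ending in $i$. Agent $j$ consults her own successor, and cannot see past the $k$ seats that follow $i$. Hence $j$ yields.

Lemma \ref{scheme} now applies. Agents with background files are mild, so for every $i$ and every background $g_i(\{1\})=g_i(\{2\})$ and $g_i(\{1,2\})=1$. The first equality excludes agents $1$ and $2$ as dictators over $i$, and the second excludes everybody else.
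\end{proof}

\section{Anonymity}

The FCIF just constructed listens to only two agents. We now ask what it takes to listen to everybody equally. A \emph{short cycle} of $C$ is a cycle $i\rightarrow j\rightarrow i$ or $i\rightarrow j\rightarrow l\rightarrow i$ of the relation ``ignores''.

\begin{teo}\label{char}
Let $n$ be even. For any consultation structure $C$ the following are equivalent:
\begin{enumerate}
\item Some FCIF satisfies FC, SA and $C$-I.
\item $N$ can be split into two classes, neither of which contains a short cycle.
\item Some FCIF satisfies FC, FMON, SA and $C$-I.
\end{enumerate}
The implication from 2 to 3 also holds for odd $n$.
\end{teo}

The main difficulty is to show that short cycles are the only obstruction. The contested members of a class have to coordinate even if none of them sees all the others. The next lemma does this by choosing a \emph{leader} in each set.

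\begin{lem}\label{leader}
Suppose that $Z\subseteq N$ contains no short cycle. One can choose $\ell(S)\in S$ for every nonempty $S\subseteq Z$ so that:
\begin{itemize}
\item[(a)] if $i=\ell(S)$, then $\ell(S\cap C(i))=i$;
\item[(b)] if $|S|\geq 2$, then $\ell(S\cap C(i))\neq i$ for some $i\in S$.
\end{itemize}
\end{lem}

\begin{proof}
A \emph{ladder} in $S$ is a sequence $(a,b_1,\ldots,b_t)$ of distinct members of $S$, with $t\geq 1$ and $b_1<\cdots<b_t$, such that
$$a\rightarrow b_u\quad\text{and}\quad S\cap C(b_u)=\{a,b_1,\ldots,b_u\}\qquad\text{for } u=1,\ldots,t.$$
We call $a$ its \emph{foot} and $b_1,\ldots,b_t$ its \emph{rungs}. A ladder in $S$ is also a ladder in every subset of $S$ that contains it. We need two facts.

\emph{A member $i$ of $S$ outside a ladder consults all the members of the ladder.} Each $b_u$ ignores $i$, so $i$ consults $b_u$. And $i\rightarrow a$ would close the cycle $a\rightarrow b_1\rightarrow i\rightarrow a$.

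\emph{Of two ladders in $S$, one is an initial segment of the other.} Let them start with $(a,b_1)$ and $(a',b'_1)$, and apply the first fact to the ladder $(a,b_1)$. If $b'_1\notin\{a,b_1\}$, then $b'_1$ consults two members of $S$, which is false. If $b'_1=a$, then $a'\neq b_1$, because $a$ consults $a'$ and ignores $b_1$. So $a'$ is outside $(a,b_1)$ and consults $a=b'_1$, which is also false. Hence $b'_1=b_1$, and then $a'=a$. If the ladders agree up to some rung and continue with different agents, these two agents ignore each other, which is impossible.

Thus, if $S$ has a ladder, it has a unique longest one. We call its rungs the rungs of $S$, and define $\ell(S)$ as \emph{the least member of $S$ that is not a rung of $S$}. It exists because the foot is not a rung.

To prove (a), let $i=\ell(S)$ and $V=S\cap C(i)$. Every member of $S$ below $i$ is a rung of $S$. Suppose first that $S$ has no ladder or that $i$ is the foot. Then $V$ contains no rung of $S$, so $i=\min V$. If $i$ were a rung of $V$, she would be the first one, and $V=\{a',i\}$ with $a'\rightarrow i$. But then $(a',i)$ would be a ladder in $S$, contrary to the choice of $i$. Hence $\ell(V)=i$.

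In the remaining case $i$ is outside the longest ladder $L$ in $S$. By the first fact $L$ lies in $V$, so it is an initial segment of the longest ladder in $V$. In particular, all the members of $V$ below $i$ are rungs of $V$. Suppose that $i$ is also a rung of $V$, and let $b$ be the first rung after $L$. Then $b\leq i$ because rungs increase, and $b\geq i$ because $b$ is not a rung of $S$. So $L$ followed by $i$ is a ladder in $V$. Since $V\cap C(i)=S\cap C(i)$, it is also a ladder in $S$, contradicting the maximality of $L$. Again $\ell(V)=i$.

To prove (b), note that at most one member of $S$ consults nobody in $S$. Call her $s$, if she exists. Let $i$ be the largest member of $S$ who consults somebody in $S$, and let $V=S\cap C(i)$, so that $|V|\geq 2$. Suppose that $\ell(V)=i$. Any other member of $V$ who is not a rung of $V$ is then larger than $i$, and so must be $s$.

If $V$ has no ladder, it follows that $V=\{s,i\}$. But then $(s,i)$ is a ladder in $V$, a contradiction. Otherwise let $(a,b_1,\ldots,b_t)$ be the longest ladder in $V$. We have $a\neq i$, because $i$ consults $b_1$ and $a$ does not. So $a=s$ and $V=\{s,b_1,\ldots,b_t,i\}$. As $b_t$ consults $s$, the choice of $i$ gives $b_t<i$. Moreover, $s\rightarrow i$. Hence $(s,b_1,\ldots,b_t,i)$ is a longer ladder in $V$, a contradiction.
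\end{proof}

\begin{proof}[Proof of Theorem \ref{char}]
Clearly 3 implies 1. Assume 2, for $n$ of either parity, and apply Lemma \ref{leader} to each class. Consider the two-class rule with $M=N$ in which a contested agent $i$ keeps exactly when $\ell(S\cap C(i))=i$, where $S$ is the set of contested members of her class. Parts (a) and (b) give (K) and (Y), so Lemma \ref{scheme} applies. Rearranging a file changes neither its average nor the extreme values in it, so SA holds. This proves 3.

Now assume 1. Take the background with all entries $1/2$ and a set $X$ of $n/2$ agents. For $|S|\geq 2$, consider the profiles in $\PP$ in which each member of $S$ has file $X$ or $X^c$ and the others have background files. By SA they all have the same outcome $f^S$. Moreover,
\begin{equation}\label{loc}
f^S(i)=f^{S'}(i)\quad\text{if } i\in S\cap S' \text{ and } S\cap C(i)=S'\cap C(i).
\end{equation}
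To see this, give $X$ to $i$ and $X^c$ to the other members of $S$, do the same for $S'$, and use $C$-I.

If $i$ ignores somebody, choose $j$ with $i\rightarrow j$ and let $c_i=f^{\{i,j\}}(i)$. By (\ref{loc}) this does not depend on $j$. By (\ref{both}), $c_i\in\{0,1\}$ and
\begin{equation}\label{pair}
f^{\{i,j\}}(j)=1-c_i\quad\text{whenever } i\rightarrow j.
\end{equation}
Place $i$ in the class $N_{c_i}$. Agents who ignore nobody lie on no cycle and may be placed anywhere.

If $i\rightarrow j\rightarrow i$, then (\ref{pair}) gives $c_j=1-c_i$. If $i\rightarrow j\rightarrow l\rightarrow i$, then (\ref{loc}) and (\ref{pair}) give $f^{\{i,j,l\}}(j)=1-c_i$. Likewise $l$ gets $1-c_j$ and $i$ gets $1-c_l$. By (\ref{both}) these three values are not all equal. So no short cycle lies within a class.
\end{proof}

Let $\delta(m)$ be the largest possible minimum outdegree of a digraph on $m$ vertices with no directed cycle of length at most $3$. Send arcs from each residue $x$ modulo $m$ to $x+1,\ldots,x+r$, where $r=\lceil m/3\rceil-1$. Since $3r<m$, this \emph{circular digraph} has no such cycle, and $\delta(m)\geq\lceil m/3\rceil-1$. The triangle case of the Caccetta--H\"aggkvist conjecture, which to our knowledge is open, says that equality holds for every $m$. Hladk\'y et al.\ (2017, Theorem 1.2) prove that
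\begin{equation}\label{HKN}
\delta(m)<0.3465\,m\qquad\text{for all } m\geq 1.
\end{equation}

\begin{coro}\label{CH}
Let $\kappa(n)$ be the least $k$ for which some FCIF satisfies FC, SA and I$_k$. Then $\kappa(n)\leq\lfloor (n+1)/3\rfloor$ for every $n$. For even $n$,
$$\kappa(n)=\frac n2-1-\delta\Big(\frac n2\Big),\qquad\text{and so}\qquad 0.3267\,n-1<\kappa(n)\leq\Big\lfloor\frac n3\Big\rfloor.$$
The equality $\kappa(n)=\lfloor n/3\rfloor$ holds for all even $n$ if and only if the triangle case of the Caccetta--H\"aggkvist conjecture is true.
\end{coro}

\begin{proof}
Split $N$ as evenly as possible, and let agents in different classes ignore each other. Within a class of size $m$, let ``ignores'' be a digraph attaining $\delta(m)$. Each member then consults at most $m-1-\delta(m)\leq\lfloor 2m/3\rfloor$ agents. Theorem \ref{char} gives the upper bounds.

Conversely, let $n=2m$ and suppose that an FCIF satisfies FC, SA and $C$-I. By Theorem \ref{char}, some set of $m$ agents contains no short cycle. One of them ignores at most $\delta(m)$ of the others, and so consults at least $m-1-\delta(m)$. This proves the formula. The remaining claims follow from (\ref{HKN}) and from $m-\lceil m/3\rceil=\lfloor n/3\rfloor$.
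\end{proof}

The gap closes if we also limit how often a file is opened, provided that we accept Seymour's second-neighborhood conjecture. It says that every nonempty digraph without directed cycles of length at most $2$ has a vertex with at least as many vertices at directed distance two as at directed distance one. A proof has been announced in a preprint (OpenAI, 2026). Only the next corollary depends on it, through a standard counting argument.

\begin{coro}
Assume the second-neighborhood conjecture and let $n$ be even. There exist a structure $C$ in which every agent consults at most $k$ agents and is consulted by at most $k$ agents, and an FCIF satisfying FC, SA and $C$-I, if and only if $k\geq\lfloor n/3\rfloor$.
\end{coro}

\begin{proof}
For sufficiency, use the circular digraph in both classes. For necessity, take $m=n/2$ agents containing no short cycle. On this set, ``ignores'' has all indegrees and outdegrees at least $m-1-k$. Let $v$ be the vertex given by the conjecture. Its out-neighbors, the vertices at distance two from it and its in-neighbors form three disjoint sets, since there are no short cycles. Hence $m-1\geq 3(m-1-k)$, and $k\geq\lceil (2m-2)/3\rceil=\lfloor n/3\rfloor$.
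\end{proof}

The total number of consultations can be found exactly, for both forms of anonymity and every $n$.

\begin{coro}\label{total}
The least value of $\sum_i(|C(i)|-1)$ for which some FCIF satisfies FC, A and $C$-I is $\lfloor (n-1)^2/4\rfloor$. The same holds with SA in place of A.
\end{coro}

\begin{proof}
By A and Lemma \ref{tri}, at the background with all entries $1/2$, the graph $H$ has no triangle. By Mantel's theorem, at least $\binom n2-\lfloor n^2/4\rfloor=\lfloor (n-1)^2/4\rfloor$ pairs involve a consultation. To attain this number, split $N$ as evenly as possible, let each agent consult the smaller members of her class, and apply Theorem \ref{char}.
\end{proof}

So about $n/4$ consultations per agent are enough on average. Our last theorem shows that in large societies they cannot be spread evenly, even under the weaker axiom A and for odd $n$.

\begin{teo}\label{anon}
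If $n\geq 6$ and an FCIF satisfies FC, A and I$_k$, then $k>0.283\,n-1$.
\end{teo}

\begin{proof}
Let $C$ be a structure witnessing I$_k$, and take the background with all entries $1/2$. The graph $H$ has at least $\binom n2-kn$ edges, so some agent $v$ has a set $Z$ of at least $n-1-2k$ neighbors. We will show that $Z$ contains no short cycle. By (\ref{HKN}), or trivially if $Z$ is empty, this gives
$$k>0.6535\,|Z|-1\geq 0.6535\,(n-1-2k)-1.$$
Thus $2.307\,k>0.6535\,n-1.6535$, which implies the theorem.

By A and Lemma \ref{tri}(b), $H$ has no triangle, so $Z$ contains no cycle of length two. Suppose that $i_1\rightarrow i_2\rightarrow i_3\rightarrow i_1$ is a cycle in $Z$. By Lemma \ref{tri}(a), all the members of $Z$ have the same function $g(X)=1-g_v(X^c)$, with values in $\{0,1\}$. By A we can write $g(X)=\gamma(|X|)$, and by FC $\gamma(0)=0$ and $\gamma(n)=1$.

We first find sets $X_1,X_2,X_3$ and a value $c$ such that:
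\begin{itemize}
\item[(i)] every agent belongs to exactly one or exactly two of the sets;
\item[(ii)] $g(X_1)=g(X_2)=g(X_3)=c$;
\item[(iii)] for $u\neq w$ there is $W$ with $X_u\cap X_w\subseteq W\subseteq X_u\cup X_w$ and $g(W)=1-c$.
\end{itemize}
Let $q=\lfloor n/3\rfloor$ and $q'=\lceil n/3\rceil$. If $\gamma(q)=\gamma(q')=1$, take a partition of $N$ into three sets of size $q$ or $q'$, and $W=\emptyset$. If $\gamma(n-q)=\gamma(n-q')=0$, take the complements of these sets, and $W=N$.

In the remaining case $\gamma$ takes both values on $\{q,\ldots,n-q\}$. Let $\varepsilon\in\{0,1\}$ be the parity of $n$. Since $n\geq 6$, we have $n+3\varepsilon\leq 6q$. So there are integers $0\leq r_u\leq q-\varepsilon$ with $r_1+r_2+r_3=(n-3\varepsilon)/2$. For each $u$, put $r_u+\varepsilon$ agents in $X_u$ only, and $r_u$ agents in the other two sets only. This uses all $n$ agents and gives three sets of equal size, so (i) and (ii) hold. The intersection of any two has at most $q$ members and their union has at least $n-q$, so (iii) holds as well.

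Take $W$ as in (iii) for $X_1$ and $X_2$. The profile $[i_1:X_1,\,i_2:X_2,\,v:W^c]$ belongs to $\PP$. Agent $i_1$ ignores $i_2$ and $v$, so she gets $g(X_1)=c$. Agent $v$ ignores $i_1$ and $i_2$, so she gets $1-g(W)=c$. By (\ref{both}), $i_2$ gets $1-c$.

Since $i_2$ ignores both $v$ and $i_3$, she also gets $1-c$ at $[i_1:X_1,\,i_2:X_2,\,i_3:X_3]$, which belongs to $\PP$ by (i). Rotating the indices, $i_3$ and $i_1$ get $1-c$ at this profile too. This contradicts (\ref{both}).
\end{proof}

\begin{exa}
Let $n=98$ and assume FC. With up to $23$ consultations per agent there is a dictator in the sense of Theorem \ref{dict}, and with $24$ there need not be one. Anonymity needs at least $27$. Since (\ref{HKN}) and the circular digraph give $\delta(49)=16$, Strong Anonymity needs exactly $32$. With crisp opinions one is enough.
\end{exa}

\section{Conclusion}

Under the strongest domain and range conditions of F-T, and with Fuzzy Consensus, a conditional dictator survives until decisions are allowed to consult $(n-2)/4$ other files, and no longer. In large societies anonymity needs a strictly larger share of the files. The contrast with the crisp model comes from the intermediate degrees. A unanimous crisp file shows that one of the two required verdicts has already been given, so a contested agent who sees it can supply the other. A file of intermediate degrees gives no such hint.

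Two gaps remain. For even $n$ and Strong Anonymity, finding the exact threshold is the same problem as finding $\delta(n/2)$. For odd $n$, or for ordinary Anonymity, we have only placed the threshold between $0.283n-1$ and $(n+1)/3$ when $n\geq 6$, and we do not know whether the coefficient $1/3$ can be lowered.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Alcantud, J.C.R. and de Andr\'es Calle, R. (2017). The problem of collective identity in a fuzzy environment. \emph{Fuzzy Sets and Systems} 315.
\item Alcantud, J.C.R., D\'iaz, S. and Montes, S. (2019). Liberalism and dictatorship in the problem of fuzzy classification. \emph{International Journal of Approximate Reasoning} 110.
\item Caccetta, L. and H\"aggkvist, R. (1978). On minimal digraphs with given girth. \emph{Congressus Numerantium} 21, 181--187.
\item Cailloux, O., Hervouin, M., Ozkes, A.I. and Sanver, M.R. (2024). Classification aggregation without unanimity. arXiv:2310.11841.
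\item Campbell, D.E. and Kelly, J.S. (2000). Information and preference aggregation. \emph{Social Choice and Welfare} 17.
\item Dietrich, F. (2015). Aggregation theory and the relevance of some issues to others. \emph{Journal of Economic Theory} 160, 463--493.
\item Filmus, Y. (2026). Classification aggregation: a quantitative impossibility theorem. arXiv:2605.17136.
\item Fioravanti, F. (2024). Fuzzy classification aggregation. arXiv:2402.17620.
\item Fioravanti, F., Kurata, L. and Stamatis, V. (2026). Classification aggregation with multiple memberships. arXiv:2611.02984.
\item Fioravanti, F. and Tohm\'e, F. (2019). Fuzzy group identification problems. arXiv:1912.05540.
\item Gafni, E., Rajsbaum, S. and Herlihy, M. (2006). Subconsensus tasks: renaming is weaker than set agreement. \emph{Proceedings of DISC 2006}.
\item Hladk\'y, J., Kr\'al', D. and Norin, S. (2017). Counting flags in triangle-free digraphs. \emph{Combinatorica} 37. arXiv:0908.2791.
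\item Kasher, A. and Rubinstein, A. (1997). On the question ``Who is a J?'': a social choice approach. \emph{Logique et Analyse} 160.
\item Maniquet, F. and Mongin, P. (2016). A theorem on aggregating classifications. \emph{Mathematical Social Sciences} 79.
\item Mantel, W. (1907). Problem 28. \emph{Wiskundige Opgaven} 10, 60--61.
\item Mintz-Woo, K. (2010). \emph{Independence Weakening in Judgment Aggregation}. MSc thesis, Universiteit van Amsterdam.
\item OpenAI (2026). A proof of Seymour's second-neighborhood conjecture. Preprint, github.com/openai/math.
\end{list}

\end{document}
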